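# Exact Cumulants of Random Return in Distributional LQR: Closed Form, Minimal Lyapunov Order, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng, Wang and Gao recently obtained the exact variance of the discounted LQR return under a fixed linear feedback, for i.i.d. disturbances that are symmetric about the origin. We remove the symmetry and give a closed form for the cumulant of every order $k$. It holds for any i.i.d. disturbance with $2k$ moments and any gain with $\gamma\rho(A+BK)^2<1$. Both conditions are necessary unless the disturbance lies in a hyperplane. For $k\ge2$, the cumulant is computed by tensor Lyapunov equations of order at most an explicit integer $\ell(k)\le k$, determined by which disturbance cumulants vanish. For disturbances with nonconstant i.i.d. coordinates in dimension $n>k$, no formula built from sums, products and Lyapunov equations has smaller order. Finally, for fixed $k$ and a fixed number of noise channels with rational moments, we give a randomized evaluation algorithm of cost $n^3+n^{\lceil k/2\rceil}$, up to factors polynomial in the bit size. For one channel with nonzero $k$-th cumulant, evaluation is equivalent, up to such factors and cubic overhead, to counting $k$-SUM solutions.

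## 1 Introduction

In the linear quadratic regulator (LQR), a feedback gain is judged by the mean of a random cumulative cost. Risk-aware design needs more information about this random return. Teng et al. (2026, Theorem 1) expressed its variance through two matrix Lyapunov equations, assuming a stabilizing gain and a symmetric disturbance.

Many disturbances, such as demand surges or faults, are not symmetric. Moreover, the variance does not distinguish unusually high costs from unusually low ones. That distinction first appears in the higher cumulants, where it is not clear whether matrix equations still suffice. This leads to the following question:

> *Can every cumulant of the return be evaluated exactly for an arbitrary disturbance law, and how large must such a formula be?*

### 1.1 Contributions

1. We derive a closed form for the $k$-th cumulant for every $k$, for i.i.d. disturbances with $2k$ moments and gains with $\gamma\rho(A+BK)^2<1$ (Theorem 1). No symmetry, density or zero mean is required. The case $k=2$ contains the theorem of Teng et al. and shows exactly when their formula survives without symmetry (Corollary 1).
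2. We show that Lyapunov equations of an explicit order $\ell(k)$ suffice. For nonconstant i.i.d. coordinates and $n>k$, this order is minimal among Lyapunov formulas (Theorem 2). If all moments are finite, then $\ell(k)=2$ for Gaussian laws and $\ell(k)/k\to1$ for every other law (Corollary 3).
3. For a fixed number of noise channels with rational moments, we reduce evaluation of the cumulant to counting $k$-SUM solutions. Conversely, we reduce counting $\ell(k)$-SUM solutions to evaluation with i.i.d. channels (Theorem 3).

### 1.2 Related work

The series representation of the return is due to Wang et al. (2023). The closest result to ours is the variance formula of Teng et al. (2026). Bijl et al. (2016) treat the mean and variance for continuous-time Gaussian systems. For Gaussian noise, cost cumulants of all orders are classical. Liberty and Hartwig (1976) showed that they are quadratic in the initial state, and Qian et al. (2012) gave a recursion in discrete time. A third-moment vector like the one in Corollary 1 appears in the one-step predictive variance of Tsiamis et al. (2020).

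Bellman recursions for the moments of a discounted return go back to Sobel (1982). The theory of polynomial processes also gives exact moments (Cuchiero et al. 2012; Augustyniak et al. 2026). For the $k$-th moment of a quadratic cost, these methods work with polynomials of degree $2k$, which have on the order of $n^{2k}$ coefficients. Higher-order Lyapunov equations for the cumulants of the *state* are studied by Recke et al. (2026). To our knowledge, the order $\ell(k)$, its minimality and the equivalence with $k$-SUM counting are new.

Our proofs use the cumulant identities of Leonov and Shiryaev (1959) and Brillinger (1969). The algorithm borrows multiscale expansions from the fast multipole method (Greengard and Rokhlin 1987) and the splitting idea of Horowitz and Sahni (1974). Encoding integer sums by products of cosines goes back to Plaisted (1976).

Section 2 sets up the problem. Section 3 derives the cumulants, Section 4 treats minimality and complexity, and Section 5 concludes. The longer proofs are in the appendices.

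## 2 Preliminary and problem statement

**Notation.** We write $[k]=\{1,\dots,k\}$, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\otimes$ for the Kronecker product. The imaginary unit is $\mathrm i$. The space of random variables with finite $k$-th absolute moment is $\mathcal L^k$.

### 2.1 Distributional LQR

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t,\qquad x_0=x\in\mathbb R^n,$$
where the $w_t$ are independent copies of a random vector $w$. Its covariance, when finite, is $\Sigma$. Fix $Q,R\succ0$ and $\gamma\in(0,1)$, and put $A_K=A+BK$ and $Q_K=Q+K^\top RK$. The random return is
$$G^K(x)=\sum_{t\ge0}\gamma^t x_t^\top Q_Kx_t .$$
When $\gamma\rho(A_K)^2<1$, let $P$ be the solution of $P=Q_K+\gamma A_K^\top PA_K$. Every pair $(A_K,Q_K)$ with $Q_K\succ0$ can occur, as the choice $K=0$ shows.

### 2.2 Cumulants

The joint cumulant of $Y_1,\dots,Y_k\in\mathcal L^k$ is
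$$\operatorname{cum}(Y_1,\dots,Y_k)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\mathbb E\prod_{e\in b}Y_e,$$
where $\pi$ ranges over the partitions of $[k]$. We write $\operatorname{cum}_k(Y)$ when all arguments equal $Y$. We use three standard facts.

**(F1)** The joint cumulant is multilinear and continuous on $\mathcal L^k$. It vanishes if its arguments split into two nonempty independent families.

**(F2)** (Leonov and Shiryaev 1959.) Suppose each $Y_e$ is a product of factors, with $J$ factors in total, all in $\mathcal L^J$. Then
$$\operatorname{cum}(Y_1,\dots,Y_k)=\sum_\pi\prod_{b\in\pi}\operatorname{cum}(\text{factors in }b).$$
The sum is over the *connecting* partitions of the $J$ factors. These are the partitions for which $[k]$ becomes a connected graph when $e,e'$ are joined whenever a block contains factors of both $Y_e$ and $Y_{e'}$.

**(F3)** (Brillinger 1969.) For $Y\in\mathcal L^k$ and any random vector $W$,
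$$\operatorname{cum}_k(Y)=\sum_{\pi}\operatorname{cum}\big(\operatorname{cum}_{|b|}(Y\mid W):b\in\pi\big),$$
where $\pi$ ranges over the partitions of $[k]$.

### 2.3 Problem statement

We seek exact expressions for $\kappa_k(x):=\operatorname{cum}_k(G^K(x))$, and the cost of evaluating them. Here $\kappa_1$ is the value function and $\kappa_2$ is the variance. Together, $\kappa_1,\dots,\kappa_k$ determine the first $k$ moments.

## 3 Cumulants of random return $G^K(x)$

### 3.1 General exogenous disturbances

**Assumption 1.** $\gamma\rho(A_K)^2<1$ and $\mathbb E\|w\|^{2k}<\infty$.

Let $\mathcal S$ consist of $2$ and all $d\ge3$ for which the $d$-th cumulant tensor of $w$ exists and is nonzero. Call a list $d_1,\dots,d_v\in\mathcal S$ *admissible* for $k$ if $\sum_i(d_i-1)\ge k-1$. Define
$$\ell(k)=2k-\min\{d_1+\dots+d_v:\ (d_i)\text{ is admissible for }k\}.\tag{1}$$
The empty list gives $\ell(1)=2$.

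**Proposition 1.** *Let $k\ge2$. Then $2\le\ell(k-1)\le\ell(k)\le k$. Moreover:*

1. *$\ell(k)=k$ if and only if $k\in\mathcal S$.*
2. *$\ell(k)=2$ if and only if $\mathcal S$ contains no $d$ with $3\le d\le 2k-3$.*

**Proof.** Appending a $2$ to a list admissible for $k-1$ gives a list admissible for $k$. Hence $\ell$ is nondecreasing. An admissible list has sum at least $k-1+v\ge k$, and the sum equals $k$ only for the list $(k)$. This proves $\ell(k)\le k$ and statement 1.

If no $d$ as in statement 2 exists, an admissible list either contains at least $k-1$ twos or has an entry at least $2k-2$. So $\ell(k)=2$. If such a $d$ exists, the list made of $d$ and $\max(k-d,0)$ twos is admissible and has sum at most $2k-3$. ∎

Put $\zeta_0=x$ and $\zeta_t=w_{t-1}$ for $t\ge1$. A *diagram* $\Gamma$ of depth $h\ge0$ is a sequence of $k$ integer pairs $(a_e,b_e)$ with $0\le a_e\le b_e\le h$, in which each of $1,\dots,h$ occurs. Since $h\le2k$, there are finitely many diagrams. Let $c(\Gamma)=\#\{e:a_e<b_e\}$. For $j\in[h]$, define
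$$T_j=\bigotimes_{e=1}^kT_{j,e},\qquad T_{j,e}=\begin{cases}\gamma I,& j\le a_e,\\ \gamma A_K,& a_e<j\le b_e,\\ I,& j>b_e.\end{cases}$$
Let $C_\Gamma$ be the $n^k\times n^k$ matrix with entries
$$[C_\Gamma]_{(i_1,\dots,i_k),(i'_1,\dots,i'_k)}=\operatorname{cum}\big([\zeta_{a_e}]_{i_e}[\zeta_{b_e}]_{i'_e}:e\in[k]\big).$$
This matrix depends only on $x$ and the moments of $w$ up to order $2k$.

**Theorem 1.** *Let $k\ge1$. Under Assumption 1, $G^K(x)\in\mathcal L^k$, and the following statements hold.*

1. *The $k$-th cumulant is*
$$\kappa_k(x)=\sum_\Gamma2^{c(\Gamma)}\operatorname{tr}\Big(P^{\otimes k}\Big[\prod_{j=1}^{h}T_j(I-T_j)^{-1}\Big]C_\Gamma\Big).\tag{2}$$

2. *It is a polynomial of degree at most $\ell(k)$. Write $\kappa_k(x)=\sum_{j=0}^{\ell(k)}Z_{k,j}^\top x^{\otimes j}$ with symmetric tensors $Z_{k,j}$. For $j=\ell(k),\dots,0$, these tensors are the unique solutions of*
$$Z_{k,j}-\gamma^k(A_K^\top)^{\otimes j}Z_{k,j}=\Big[f_k(x)+\gamma^k\sum_{i>j}Z_{k,i}^\top\mathbb E(A_Kx+w)^{\otimes i}\Big]_j.\tag{3}$$
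*Here $[\cdot]_j$ is the symmetric coefficient tensor of degree $j$ in $x$, $f_1(x)=x^\top Q_Kx$, and for $k\ge2$,*
$$f_k(x)=\gamma^k\sum_{\pi:\,|\pi|\ge2}\operatorname{cum}\big(\kappa_{|b|}(A_Kx+w):b\in\pi\big),$$
*with $\pi$ ranging over the partitions of $[k]$.*

*Conversely, suppose $w$ is not concentrated on an affine hyperplane and $G^K(x)\in\mathcal L^k$ for some $x$. Then Assumption 1 holds.*

**Proof.** See Appendix A. ∎

**Corollary 1.** *Let Assumption 1 hold with $k=2$, let $\mathbb Ew=0$, and put $m_3=\mathbb E[(w^\top Pw)w]$. Then*
$$\operatorname{Var}[G^K(x)]=\frac{\gamma^2}{1-\gamma^2}\operatorname{Var}[w^\top Pw]+4\gamma^2\operatorname{tr}(P\Sigma PZ)+4\gamma^2m_3^\top PA_K(I-\gamma^2A_K)^{-1}x,\tag{4}$$
*where $Z-\gamma^2A_KZA_K^\top=A_K\big(xx^\top+\frac{\gamma^2}{1-\gamma^2}\Sigma\big)A_K^\top$.*

**Proof.** Since $\kappa_1(x)-x^\top Px$ is constant,
$$f_2(x)=\gamma^2\big(\operatorname{Var}[w^\top Pw]+4x^\top A_K^\top P\Sigma PA_Kx+4m_3^\top PA_Kx\big).$$
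By (3), $\kappa_2(x)=f_2(x)+\gamma^2\mathbb E\kappa_2(x_1)$. Iterating gives $\kappa_2(x)=\sum_t\gamma^{2t}\mathbb Ef_2(x_t)$, because $\kappa_2$ is quadratic and $\gamma^t\mathbb E\|x_t\|^2\to0$. Now use $\mathbb Ex_t=A_K^tx$. The recursion $\mathbb E[x_{t+1}x_{t+1}^\top]=A_K\mathbb E[x_tx_t^\top]A_K^\top+\Sigma$ shows that $\sum_t\gamma^{2t}A_K\mathbb E[x_tx_t^\top]A_K^\top=Z$. ∎

The first two terms of (4) are the formula of Teng et al. (2026). For centered noise, their formula therefore holds for all $x$ if and only if $A_K^\top Pm_3=0$.

**Example 1.** Let $n=1$, $A_K=1/2$ and $x=-1$. Let $w$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\Sigma=\mathbb Ew^3=\operatorname{Var}[w^2]=2$. As $\gamma\to0$, the three terms of (4), divided by $\gamma^2P^2$, tend to $2$, $2$ and $-4$. Omitting the last term thus overestimates the variance by an unbounded factor.

The variance is quadratic in $x$ with or without symmetry. At the next order, symmetry keeps the cumulant quadratic.

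**Corollary 2.** *Let Assumption 1 hold with $k=3$, and let $w$ be symmetric about the origin. Put $\Omega=\mathbb E[(w^\top Pw-\operatorname{tr}P\Sigma)ww^\top]$, and solve*
$$P_2=\gamma^2A_K^\top(P_2+4P\Sigma P)A_K,$$
$$P_3=\gamma^3A_K^\top(P_3+6P\Sigma P_2+6P_2\Sigma P+12P\Omega P)A_K.$$
*Then*
$$\kappa_3(x)=x^\top P_3x+\frac{\gamma^3}{1-\gamma^3}\Big(\operatorname{tr}(P_3\Sigma)+3\operatorname{Cov}(w^\top Pw,w^\top P_2w)+\operatorname{cum}_3(w^\top Pw)\Big).$$

**Proof.** Here $\ell(3)=2$, and (3) shows that $\kappa_2(x)-x^\top P_2x$ is constant. Put $s=A_Kx$. All terms that are odd in $w$ vanish, so
$$\gamma^{-3}f_3(x)=12s^\top P\Sigma P_2s+3\operatorname{Cov}(w^\top Pw,w^\top P_2w)+12s^\top P\Omega Ps+\operatorname{cum}_3(w^\top Pw).$$
Substitute this into (3). ∎

### 3.2 Gaussian exogenous disturbances

The first statement below recovers the classical Gaussian structure. The second shows that $\ell(k)$ is unbounded for every other law with all moments.

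**Corollary 3.** *Suppose $w$ has moments of all orders and $\gamma\rho(A_K)^2<1$. If $w$ is Gaussian, then $\ell(k)=2$ for all $k$, and $\kappa_k$ is obtained from a number of $n\times n$ matrix operations and Lyapunov solves that depends only on $k$. Otherwise $\ell(k)/k\to1$.*

**Proof.** In the Gaussian case $\mathcal S=\{2\}$, so every $\kappa_j$ is quadratic. Only blocks of size one or two survive when (F2) is applied to $f_k$. The coefficients of $f_k$ are therefore sums of products and traces of matrices and vectors.

Suppose next that $\mathcal S$ is finite. For each $u$, the moment series of $u^\top w$ is the exponential of a polynomial. It converges everywhere, so the characteristic function is also the exponential of a polynomial. By Marcinkiewicz (1939), such a polynomial has degree at most two. Hence $w$ is Gaussian.

Thus $\mathcal S$ is infinite for non-Gaussian $w$. Repeating one $d\in\mathcal S$ gives $\ell(k)\ge2k-d\lceil(k-1)/(d-1)\rceil$. Therefore $\liminf_k\ell(k)/k\ge2-d/(d-1)$, and we let $d\to\infty$. ∎

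## 4 Minimal order and complexity of evaluation

### 4.1 Minimal Lyapunov order

Fix $n$, $\gamma$ and the law of $w$. A *Lyapunov formula of order $r$* is a finite sequence of steps that starts from real constants and the entries of $A_K,Q_K,x$. Each step adds or multiplies two available numbers, or solves
$$Z-c\,(N_1\otimes\dots\otimes N_j)Z=W,\qquad j\le r,\quad N_i\in\{A_K,A_K^\top\}.$$
Here $c$ is a constant and the entries of $W$ are available numbers. There is no other division. The formula must be valid at least for all $x$, all $Q_K\succ0$ and all $A_K$ near zero. For example, (4) has order two.

Both of our lower bounds rest on the next lemma.

**Lemma 1.** *Let $k\ge2$. Let $\nu$ be a law on $\mathbb R$ with positive variance and $2k$ moments, and let $\ell=\ell(k)$ be computed from $\nu$. There are an integer $v\le k-\ell+1$ and a constant $C_\nu\ne0$ with the following property.*

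*Suppose $\mathbb E\|w\|^{2k}<\infty$ and the first $v$ coordinates of $w$ are i.i.d. with law $\nu$. Given $z,\xi_1,\dots,\xi_\ell\in\mathbb R^{n-v}$, there are $2^k(\ell+1)$ pairs $(Q_K,x)$ with $Q_K\succeq I$ such that a fixed integer combination of the corresponding values of $\kappa_k$ equals*
$$C_\nu\sum_{t\ge1}\gamma^{kt}\prod_{j=1}^{\ell}\xi_j^\top U^tz\tag{5}$$
*whenever $A_K=\operatorname{diag}(0_{v\times v},U)$ and $\rho(U)<1$.*

**Proof.** See Appendix B. ∎

**Theorem 2.** *Let $k\ge2$ and $n>k$. Suppose the coordinates of $w$ are i.i.d., with positive variance and $2k$ moments. Then the least order of a Lyapunov formula for $\kappa_k$ is exactly $\ell(k)$.*

**Proof.** Write $\ell=\ell(k)$. Recursion (3) is a formula of order $\ell$, because $\ell(\cdot)$ is nondecreasing.

Consider any formula of order $r$. Since $v+\ell\le k+1\le n$, we may apply Lemma 1 with $U=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell,0,\dots,0)$, with $z$ the all-ones vector, and with $\xi_j$ the $j$-th unit vector. Then (5) equals
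$$C_\nu\frac{\gamma^k\lambda_1\cdots\lambda_\ell}{1-\gamma^k\lambda_1\cdots\lambda_\ell}.$$
The denominator is irreducible, since it is linear in $\lambda_1$ with coprime coefficients. It has degree $\ell$ and does not divide the numerator.

For diagonal $A_K$, each Lyapunov step divides by polynomials in $\lambda$ of degree at most $r$. Every linear combination of outputs therefore has a denominator that is a product of such polynomials. Unique factorization forces $r\ge\ell$. ∎

**Remark 1.** In the setting of Theorem 2, matrix Lyapunov equations suffice for $\kappa_k$ exactly when the noise cumulants of orders $3,\dots,2k-3$ vanish. Laplace coordinates give $\ell(k)=2\lfloor k/2\rfloor$ for $k\ge2$, so Corollary 2 has no matrix analogue for $\kappa_4$. Exponential coordinates give $\ell(k)=k$.

### 4.2 Complexity analysis

Theorem 2 concerns exact formulas of a prescribed form. We now allow arbitrary algorithms that approximate $\kappa_k(x)$ at one point.

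A *$p$-channel disturbance* has the form $w=H\omega$, where $H\in\mathbb R^{n\times p}$ is part of the input. The law of $\omega$ is fixed, and its moments up to order $2k$ are finite and rational. We consider instances with $\gamma\rho(A_K)^2<1$. An instance has *size $L\ge2$* if:

- $\gamma$ and the entries of $A_K,Q_K,x,H$ are ratios of integers of modulus at most $2^L$;
- $n$, $\|P\|$ and $\|Q_K^{-1}\|$ are at most $2^L$.

To *evaluate* $\kappa_k$ means to compute $\kappa_k(x)$ within $2^{-L}$, with probability at least $2/3$. Time is counted in bit operations. Constants in $O(\cdot)$ may depend on $k$, $p$ and the fixed law.

The problem #$r$-SUM asks, given $r$ lists of integers, for the number of ways to choose one entry from each list with total zero.

**Theorem 3.** *Fix $k\ge2$.*

1. *For a $p$-channel disturbance, $\kappa_k$ can be evaluated in time $n^3L^{O(1)}$ plus $L^{O(1)}$ calls to #$k$-SUM, on lists of at most $n$ integers of $O(L)$ bits. In particular, it can be evaluated in time $(n^3+n^{\lceil k/2\rceil})L^{O(1)}$.*

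   *If an independent centered Gaussian vector is added to $w$, with covariance given as input of size $L$, then time $n^{\lceil k/2\rceil+2}L^{O(1)}$ suffices.*

2. *Let $\nu$ and $\ell$ be as in Lemma 1, with rational moments up to order $2k$. Let $\omega$ have $k-\ell+1$ i.i.d. coordinates with law $\nu$. Then #$\ell$-SUM on lists of at most $N\le2^L$ integers of modulus at most $2^L$ reduces, in time $N^2L^{O(1)}$, to $O(1)$ evaluations of $\kappa_k$. These have dimension $O(N)$, size $O(L)$ and $\rho(A_K)<1$.*

   *The same holds if, instead, all $n$ coordinates of $w$ are i.i.d. with law $\nu$.*

**Proof.** See Appendices C and D. ∎

Consider one channel with nonzero $k$-th cumulant, so that $\ell(k)=k$. For every $a\ge3$, Theorem 3 shows that $\kappa_k$ can be evaluated in time $n^aL^{O(1)}$ if and only if #$k$-SUM has a randomized algorithm with running time $N^aL^{O(1)}$. Failure probabilities are controlled by taking medians. This equivalence uses no hardness conjecture, and it does not assert that the exponent $\lceil k/2\rceil$ is optimal.

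**Remark 2.** Detecting a $q$-clique in an $N$-vertex graph reduces to $r$-SUM with $r=O(q^2)$, on lists of at most $N^2$ integers of $O_q(\log N)$ bits (Downey and Fellows 1995; see Abboud and Lewi 2013). Let $\nu$ be non-Gaussian, with rational moments of all orders. Then $\ell(k)\to\infty$, and extra lists $\{0\}$ can be appended freely. Hence evaluation with an exponent of $n$ independent of $k$ would give randomized clique detection with an exponent independent of $q$. This contrasts with the Gaussian case of Corollary 3.

## 5 Conclusion

We extended the exact variance formula of distributional LQR to cumulants of every order and to i.i.d. disturbances without symmetry. The assumptions are necessary whenever the disturbance does not lie in a hyperplane. For nonconstant i.i.d. coordinates and $n>k$, the integer $\ell(k)$ is the minimal order of a Lyapunov formula. For one channel with rational moments and nonzero $k$-th cumulant, numerical evaluation has the complexity of #$k$-SUM, up to cubic overhead and factors polynomial in the bit size.

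All results concern a fixed gain. We have not addressed the optimization of higher cumulants over $K$, or the exact evaluation exponent when the number of non-Gaussian channels grows with $n$.

## Appendix A: Proof of Theorem 1

**Integrability.** Put $F=\sqrt\gamma A_K$, so that $\rho(F)<1$ and
$$\gamma^{\tau/2}x_\tau=\sum_{s\le\tau}F^{\tau-s}\gamma^{s/2}\zeta_s.$$
The sequence $\beta_\tau=\sum_{s\le\tau}\|F^{\tau-s}\|\gamma^{s/2}$ is a convolution of summable sequences. Hence $\sum_\tau\beta_\tau^2<\infty$. The $\|\zeta_s\|$ are bounded in $\mathcal L^{2k}$, so
$$G^K(x)=\sum_\tau\sum_{s,t\le\tau}\gamma^{(s+t)/2}\zeta_t^\top(F^{\tau-t})^\top Q_KF^{\tau-s}\zeta_s$$
converges absolutely in $\mathcal L^k$. Summing over $\tau$ first gives the representation of Wang et al. (2023):
$$G^K(x)=\sum_{0\le s\le t}2^{\mathbf 1\{s<t\}}\operatorname{tr}\big(P\,\gamma^s(\gamma A_K)^{t-s}\zeta_s\zeta_t^\top\big).\tag{6}$$

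**Closed form.** By (F1) and (6), $\kappa_k(x)$ is an absolutely convergent sum over $k$ pairs $s_e\le t_e$. Let $\tau_1<\dots<\tau_h$ be the distinct positive times among them, and put $\tau_0=0$ and $n_j=\tau_j-\tau_{j-1}$. Writing $(s_e,t_e)=(\tau_{a_e},\tau_{b_e})$ gives a bijection with diagrams $\Gamma$ equipped with gaps $n_1,\dots,n_h\ge1$.

The family $(\zeta_{\tau_0},\dots,\zeta_{\tau_h})$ has the same law as $(\zeta_0,\dots,\zeta_h)$, and
$$\bigotimes_e\gamma^{s_e}(\gamma A_K)^{t_e-s_e}=\prod_jT_j^{n_j}.$$
The corresponding term is therefore $2^{c(\Gamma)}\operatorname{tr}\big(P^{\otimes k}[\prod_jT_j^{n_j}]C_\Gamma\big)$. Some $b_e$ equals $h$, so every $T_j$ has a factor $\gamma I$ or $\gamma A_K$. Hence $\rho(T_j)\le\sqrt\gamma$. Summing the geometric series gives (2).

**Degree.** By (F1), $\kappa_k(x)$ is a pointwise limit of finite linear combinations of the quantities
$$\operatorname{cum}\big([x_{t_e}]_{i_e}[x_{t_e}]_{i'_e}:e\in[k]\big).$$
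Apply (F2) to their $2k$ factors. A singleton block contributes an affine function of $x$. By (F1), a block of size $d\ge2$ contributes a linear function of the $d$-th cumulant tensor of $w$. This contribution does not depend on $x$, and it vanishes unless $d\in\mathcal S$.

A block of size $d$ lowers the number of connected components of $[k]$ by at most $d-1$. So in any nonzero term, the sizes of the non-singleton blocks form an admissible list. By (1), at most $\ell(k)$ blocks are singletons. Each term thus has degree at most $\ell(k)$, and this bound passes to pointwise limits.

**Recursion.** Given $w_0$, the return has the law of $x^\top Q_Kx+\gamma\widetilde G^K(A_Kx+w_0)$, where $\widetilde G^K$ is driven by independent noise. Applying (F3) and separating the one-block partition gives
$$\kappa_k(x)=f_k(x)+\gamma^k\mathbb E\kappa_k(A_Kx+w).$$
Comparing homogeneous parts gives (3). Its solution is unique because $\gamma^k\rho(A_K)^j<1$ for $0\le j\le2k$.

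**Converse.** The bound $G^K(x)\ge\gamma\lambda_{\min}(Q)\|A_Kx+w_0\|^2$ gives $\mathbb E\|w\|^{2k}<\infty$. The hyperplane condition then gives $\Sigma\succ0$, and
$$\mathbb E\|x_{t+1}\|^2\ge\operatorname{tr}\big(A_K^t\Sigma(A_K^t)^\top\big)\ge\lambda_{\min}(\Sigma)\rho(A_K)^{2t}.$$
Since $\mathbb EG^K(x)<\infty$, we conclude that $\gamma\rho(A_K)^2<1$. ∎

## Appendix B: Proof of Lemma 1

**A graph.** Among the admissible lists with minimal sum $2k-\ell$, choose $d_1,\dots,d_v$ with $v$ as large as possible. Admissibility gives $v-1\le k-\ell$.

Take $v$ vertices, and attach $d_i$ half-edges to vertex $i$. Since $d_i\ge2$, we can join the vertices in a path. Pair further half-edges, allowing loops and parallel edges, until there are $k-\ell$ full edges. Exactly $\ell$ half-edges remain, and we call them *legs*. Label the legs $1,\dots,\ell$ and the full edges $\ell+1,\dots,k$.

**The instances.** Split the state as $(y,\chi)\in\mathbb R^v\times\mathbb R^{n-v}$. Define symmetric matrices $Q_e$ through their quadratic forms:

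- for a leg $e$ at vertex $i$, the form is $y_i\,\xi_e^\top\chi$;
- for a full edge $e$ with ends $i,i'$, the form is $y_iy_{i'}$.

Let $G_e=\sum_t\gamma^tx_t^\top Q_ex_t$, and fix $q_0\ge1+\sum_e\|Q_e\|$. For $E\subseteq[k]$ and $\sigma\in\{0,\dots,\ell\}$, let $\kappa_k^{E,\sigma}$ be the cumulant for
$$Q_K=q_0I+\sum_{e\in E}Q_e,\qquad x=(0,\sigma z).$$
The return is linear in $Q_K$. Polarization therefore gives
$$\sum_E(-1)^{k-|E|}\kappa_k^{E,\sigma}=k!\operatorname{cum}(G_1,\dots,G_k).$$

We have $y_0=0$, and the coordinates $y_{i,t}$ with $t\ge1$ are i.i.d. with law $\nu$. Also, $\chi_t$ equals $\sigma U^tz$ plus a term that does not depend on $\sigma$. So $\operatorname{cum}(G_1,\dots,G_k)$ is a polynomial in $\sigma$ of degree at most $\ell$. Its coefficient of $\sigma^\ell$ is
$$\Lambda=\sum_{t_1,\dots,t_k\ge1}\gamma^{t_1+\dots+t_k}\Big(\prod_{j\le\ell}\xi_j^\top U^{t_j}z\Big)\operatorname{cum}(Y_1,\dots,Y_k),$$
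where $Y_e=y_{i,t_e}$ for a leg and $Y_e=y_{i,t_e}y_{i',t_e}$ for a full edge. Taking the $\ell$-th difference in $\sigma$ yields
$$\sum_{E,\sigma}(-1)^{k-|E|+\ell-\sigma}\binom\ell\sigma\kappa_k^{E,\sigma}=k!\,\ell!\,\Lambda.$$

**Only one partition contributes.** Apply (F2) to the $2k-\ell$ factors of $Y_1,\dots,Y_k$, and consider a nonzero term. By independence, every block consists of copies of a single variable $y_{i,t}$. The partition therefore refines the partition by vertices.

As in Appendix A, the sizes of its non-singleton blocks form an admissible list. By minimality their sum is at least $2k-\ell$, so there are no singletons. By the maximality of $v$, there are at most $v$ blocks. Hence the partition is exactly the partition by vertices.

This partition is connecting because the graph is connected. For the same reason, its term vanishes unless $t_1=\dots=t_k$. In that case it equals $\prod_ic_{d_i}$, where $c_d$ is the $d$-th cumulant of $\nu$. This proves (5) with $C_\nu=k!\,\ell!\prod_ic_{d_i}\ne0$. ∎

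## Appendix C: Proof of Theorem 3, statement 1

### Appendix C.1: Summing products of resolvents

**Lemma 2.** *Fix $r$ and $h$, and let $N\le2^L$. For $e\in[r]$, $j\in[h]$ and $i\in[N]$, let complex numbers $\alpha_e(i)$ and $s_{j,e}(i)$ be given, with $|\alpha_e(i)|\le2^L$ and $|s_{j,e}(i)|\le1$. Assume that $|\prod_es_{j,e}(i_e)|\le1-2^{-L}$ for every $j$ and every tuple $(i_1,\dots,i_r)$. Then*
$$\sum_{i_1,\dots,i_r}\prod_e\alpha_e(i_e)\prod_{j=1}^h\Big(1-\prod_es_{j,e}(i_e)\Big)^{-1}\tag{7}$$
*can be computed within $2^{-L}$ in time $NL^{O(1)}$ plus $L^{O(1)}$ calls to #$r$-SUM, on lists of at most $N$ integers of $O(L)$ bits.*

**Proof.** Let $c$ be a sufficiently large constant. It suffices to approximate each resolvent within $2^{-cL}$, since the number of terms and all factors are bounded by $2^{O(L)}$.

*Logarithms.* Replace each $s_{j,e}(i)$, with error at most $2^{-2cL}$, by $\exp(-2\pi\theta_{j,e}(i))$. We can choose $\theta=\theta_{j,e}(i)$ dyadic with $O(L)$ bits, with $0\le\operatorname{Re}\theta=O(L)$ and $|\operatorname{Im}\theta|\le1$.

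Fix $j$ and write $\Theta=\sum_e\theta_{j,e}(i_e)$. Then $\operatorname{Re}\Theta\ge2^{-L-4}$, and the resolvent is
$$\varphi(\Theta)=(1-e^{-2\pi\Theta})^{-1}.$$
Let $\Delta(\Theta)$ be the distance from $\Theta$ to $\mathrm i\mathbb Z$. The function $\varphi$ has period $\mathrm i$, has only simple poles, located on $\mathrm i\mathbb Z$, and is bounded as $\operatorname{Re}\Theta\to\pm\infty$. Therefore $|\varphi|=O(1+1/\Delta)$ on $\mathbb C$.

*Cells.* For $m\ge0$, round each $\theta_{j,e}(i_e)$ to a nearest point of $2^{-m}\mathbb Z[\mathrm i]$. Let $\Theta_m$ be the sum of the rounded values, so that $|\Theta-\Theta_m|\le r2^{-m}$. Call level $m$ *far* if $\Delta(\Theta_m)\ge4r2^{-m}$.

If $m$ is far, then $\Delta(\Theta_{m+1})\ge\frac52r2^{-m}$, so $m+1$ is far. Level $m$ is far once $5r2^{-m}\le2^{-L-4}$. Thus every tuple has a first far level $m=O(L)$.

If $m=0$, classify the tuple by $\Theta_0$, which has $O(L)$ possible values. If $m\ge1$, classify it by $(m,\Theta_{m-1},\Theta_m)$. These two grid points lie within $O(2^{-m})$ of one of $O(1)$ poles, so there are $O(1)$ possibilities for each $m$. By monotonicity, their values certify that $m$ is the first far level. We have partitioned the tuples into $O(L)$ cells, each defined by prescribing at most two sums of rounded values.

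*Expansion.* On a cell with $\Theta_m=\tau$, we have $|\Theta-\tau|\le r2^{-m}$. On the disc of radius $2r2^{-m}$ about $\tau$, the function $\varphi$ is holomorphic and of size $O(2^m)$. By Cauchy's estimate, its Taylor polynomial of degree $q$ approximates $\varphi(\Theta)$ within $O(2^{m-q})$. So $q=O(L)$ suffices.

Expand this polynomial into $L^{O(1)}$ monomials in $\theta_{j,1}(i_1),\dots,\theta_{j,r}(i_r)$. The coefficients have size $2^{O(L^2)}$. They can be computed to $O(L^2)$ bits in time $L^{O(1)}$, using $\varphi'=2\pi(\varphi-\varphi^2)$.

*Counting.* Do this for every $j$ and multiply. Then (7) is approximated by a linear combination of $L^{O(1)}$ sums
$$\sum_{i_1,\dots,i_r}\prod_e\beta_e(i_e)\,\mathbf 1\Big\{\sum_e\psi_e(i_e)=\psi_0\Big\}.$$
Here $\psi_0$ and the $\psi_e(i)$ are vectors of at most $4h$ integers of $O(L)$ bits. Encode each vector as one integer in a base large enough to exclude carries, and subtract the target from the first list.

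Finally, round each weight to $O(L^2)$ bits, which causes negligible error. Its binary expansion writes $\beta_e$ as a combination of $O(L^2)$ indicators of subsets of $[N]$, with coefficients of the form $\pm2^b$ or $\pm\mathrm i2^b$. After multiplying out, every sum is a #$r$-SUM instance on sublists. ∎

### Appendix C.2: Evaluation of the closed form

**Computing $P$.** Use the norm $\|z\|_P=\|P^{1/2}z\|$. Its operator norm differs from the spectral norm by a factor at most $2^L$. Since $Q_K\succeq2^{-2L}P$, we have $\|F\|_P^2\le1-2^{-2L}$.

Hence $O(L)$ doubling steps sum the series $P=\sum_t(F^t)^\top Q_KF^t$ within $2^{-cL}$, for any fixed $c$. Each step amplifies rounding errors by at most $2^{O(L)}$, so $O(L^2)$ bits suffice. This takes time $n^3L^{O(1)}$.

**Diagonalization.** Put $M=\gamma A_K$ and $\delta=(1-\gamma)/4\ge2^{-L-2}$. Then $\|M\|_P\le\sqrt\gamma\le1-2\delta$. If $\|\widehat M-M\|\le2^{-L}\delta$, then $\|\widehat M\|_P\le1-\delta$. After replacing $M$ by $\widehat M$, every $T_j$ still has norm at most $1-\delta$ in the tensor product norm. By the resolvent identity, (2) is $2^{O(L)}$-Lipschitz in $(P,M)$ on this neighborhood.

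We use Theorem 1.6 of Banks et al. (2023). Given $\|M'\|\le1$ and a tolerance $\varepsilon$, their algorithm returns, with probability $1-O(1/n)$, a diagonal $D$ and an invertible $X$ such that
$$\|M'-XDX^{-1}\|\le\varepsilon,\qquad\|X\|\|X^{-1}\|\le32n^{2.5}/\varepsilon.$$
It uses at most $n^3\log^{O(1)}(n/\varepsilon)$ bit operations. By adding decoupled zero states, we may assume that $n$ exceeds any fixed constant.

Apply this result to $2^{-L}M$ with $\varepsilon=2^{-cL}$. We may then replace $M$ in (2) by $X\operatorname{diag}(\lambda_1,\dots,\lambda_n)X^{-1}$. Here $|\lambda_i|\le1-\delta$ and, after rescaling $X$, both $\|X\|$ and $\|X^{-1}\|$ are at most $2^{O(L)}$.

**Reduction to Lemma 2.** Expand each $H\omega$ in the columns of $H$. By (F1), $C_\Gamma$ is a combination, with fixed rational coefficients, of $O(1)$ matrices $\bigotimes_ey_ez_e^\top$. Each $y_e$ and $z_e$ is either $x$ or a column of $H$. For such a matrix, the trace in (2) equals
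$$\sum_{i_1,\dots,i_k}\prod_e[z_e^\top PX]_{i_e}[X^{-1}y_e]_{i_e}\prod_j\frac{\prod_es_{j,e}(i_e)}{1-\prod_es_{j,e}(i_e)}.$$
Here $s_{j,e}(i)$ is $\gamma$, $\lambda_i$ or $1$, according to the three cases defining $T_{j,e}$. Absorb the numerators into the weights. Lemma 2, with $r=k$, $N=n$ and $L$ enlarged by a constant factor, gives the stated reduction.

To solve #$k$-SUM, split the lists into groups of $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Form all sums in each group, sort them, and count opposite pairs. This takes time $n^{\lceil k/2\rceil}L^{O(1)}$.

**An additional Gaussian term.** Let its covariance be $\Sigma_g$. Expand $C_\Gamma$ into moments, and write Gaussian moments as sums over pairings. This expresses $C_\Gamma$ as a combination of $O(1)$ tensors. In each of them, every one of the $2k$ slots either carries a vector as above or is paired with another slot through $\Sigma_g$.

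Each $e\in[k]$ has two slots, so the pairings link $[k]$ into paths and cycles. List $[k]$ along these components, and cut the list after $\lceil k/2\rceil$ entries. At most two pairings cross the cut. For each of them, write $\Sigma_g$ as a sum of $n$ matrices of rank at most one. This gives at most $n^2$ terms that factor across the cut.

In the eigenbasis, each term has the form (7) with $r=2$ and $N=n^{\lceil k/2\rceil}$. Each weight is a product of $O(1)$ entries of vectors and $n\times n$ matrices that can be computed in advance. Since #2-SUM is solved by sorting, the total time is $n^{\lceil k/2\rceil+2}L^{O(1)}$. ∎

## Appendix D: Proof of Theorem 3, statement 2

**Fixing the signs.** Put $W=\ell2^L+1$. Add $W$ to every entry of the first $\ell-1$ lists, and subtract $(\ell-1)W$ from every entry of the last list. The number $\mathcal N$ of solutions is unchanged.

For shifted entries $a_j$ and signs $\epsilon_j=\pm1$, the sum $\sum_j\epsilon_ja_j$ vanishes exactly when all signs agree and $(a_j)$ is a solution. Its modulus is always at most $J:=2\ell W$.

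**The system.** Let $\eta=2^{-cL}$ for a large integer constant $c$, and put $\gamma=1-\eta$. For each entry $a$, choose a dyadic complex number $\lambda_a$ of $O(L)$ bits such that
$$|\lambda_a|<1,\qquad|\lambda_a-e^{\mathrm ia/J}|\le\eta^2.$$
Let $U$ be block diagonal, with one real $2\times2$ block for each entry, representing multiplication by $\lambda_a$. Let $z$ equal $(1,0)$ on every block. Let $\xi_j$ equal $(1,0)$ on the blocks of list $j$ and zero elsewhere. Then
$$\xi_j^\top U^tz=\sum_{a\text{ in list }j}\operatorname{Re}\lambda_a^t.$$

The instances constructed in Appendix B have dimension $O(N)$ and satisfy $\|A_K\|<1$, $Q_K\succeq I$ and $\|P\|\le\|Q_K\|/\eta$. Taking an integer $q_0=O(N)$, they have size $O(L)$. Since $v\le k-\ell+1$, we can choose $H$ to feed $v$ channels into the first $v$ coordinates. Lemma 1 applies to this disturbance, and also to one with $n$ i.i.d. coordinates.

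Thus $O(1)$ evaluations determine, with error $O(1)$, the number
$$S=\sum_{t\ge1}\gamma^{kt}\prod_j\xi_j^\top U^tz=2^{-\ell}\sum_{(a_j),(\epsilon_j)}\frac{\mu}{1-\mu}.$$
Here $\mu=\gamma^k\prod_j\lambda_{a_j}^{(\epsilon_j)}$, with $\lambda^{(1)}=\lambda$ and $\lambda^{(-1)}=\bar\lambda$.

**Reading off the count.** Suppose first that $\sum_j\epsilon_ja_j=0$. Then $|\mu-\gamma^k|\le\ell\eta^2$ and $|1-\mu|\ge\eta$, so
$$\Big|(1-\gamma^k)\frac\mu{1-\mu}-1\Big|=\Big|\frac{\mu-\gamma^k}{1-\mu}-(1-\gamma^k)\Big|\le2k\eta.$$

Otherwise, $\mu$ is within $2k\eta$ of $e^{\mathrm i\vartheta}$ for some $1/J\le|\vartheta|\le1$. Then $|1-\mu|\ge1/(2J)-2k\eta\ge1/(4J)$, and
$$\Big|(1-\gamma^k)\frac\mu{1-\mu}\Big|\le4kJ\eta.$$

The first case occurs exactly $2\mathcal N$ times. Therefore
$$\big|2^{\ell-1}(1-\gamma^k)S-\mathcal N\big|\le2kJ(2N)^\ell\eta.$$
The evaluation error adds $O(\eta)$. For large $c$ the total error is below $1/2$, and rounding recovers $\mathcal N$. ∎
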